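# Sharp Limits on the Precision Gained from Carryover in the Cumulative Marginal Mean Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a carryover model, outcomes recorded long after a treatment carry information about its effect. The sequential double machine learning (DML) estimator of Guo, Cai, Wang and Zeng (2025) does not use them. We determine how much they can add when residuals have variance at most $\sigma^2$ and arbitrary serial dependence. We consider time-averaged squared error, a known decay factor $\gamma$, and no effect modifiers.

When propensity scores are estimated and the horizon $T$ is fixed, no estimator can divide the worst-case standard error of DML by more than $1+\gamma$, even if the treatments are in fact fair coin flips. For such treatments and finitely valued covariates, the factor 2 is attained as the memory $M=\min\{T,(1-\gamma)^{-1}\}$ grows.

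When propensity scores are known and lie within $r/2$ of $1/2$, and treatments are marginally independent fair coin flips, the minimax risk with $n$ subjects is asymptotically
$$\frac{4\sigma^2}{n}\cdot\frac{r^2}{\sin^2\{\min(r\Lambda,\pi/2)\}},$$
where $\Lambda=\pi^{-1}\log\min(n,M)+O(1)$ is explicit. This holds as $\min(n,T)\to\infty$ and $r\to0$, provided $r=0$ or $M=o(n)$. The lower bound needs neither proviso. In this setting carryover reduces the worst-case variance by at most a squared logarithm, and confounding caps even that gain.

## 1 Introduction

Mobile health (mHealth) studies deliver treatments and measure outcomes on many occasions for each participant. The effect of a treatment may change from one occasion to the next, and it may persist after delivery. The cumulative marginal mean (CUMM) model of Guo et al. (2025) allows both features. It gives each occasion its own effect $\beta_t$, of which a fraction $\gamma^j$ remains $j$ occasions later. Those authors estimate $\beta_t$ by DML (Chernozhukov et al., 2018), after subtracting the estimated carryover from the outcome at time $t$.

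The same parameter appears in every later outcome, so one expects that much precision is left unused. With fair coin treatments and independent residuals, least squares would divide the variance by $1+\gamma^2+\cdots+\gamma^{2(T-t)}$. Digital phenotypes, however, drift on many time scales, and the theory of Guo et al. places no restriction on their serial dependence. A slowly decaying effect is hard to distinguish from slowly varying noise, particularly if that noise also influences treatment.

Several literatures bear on this problem. Estimating equations that combine later outcomes are standard for structural nested models (Robins, 1994; Lewis and Syrgkanis, 2021). Earlier outcomes are commonly used for variance reduction (Deng et al., 2013). Work on experiments with carryover (Bojinov et al., 2023; Guo and Liang, 2026; Hu, 2026) optimizes the treatment design, whereas our design is given. Recent lower bounds for DML (Jin and Syrgkanis, 2025; Gu et al., 2026) concern nuisance estimation error, which plays no role in our examples.

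Our closest mathematical antecedents come from other fields. In robust matched filtering, the least favorable noise of given power has a spectrum proportional to the modulus of the signal's transform (Zetterberg, 1962; Kassam and Poor, 1985). Private computation of decaying sums uses the square root of $(1-\gamma z)^{-1}$ (Fichtenberger et al., 2023; Henzinger et al., 2024), a device that goes back to Landau (1913). The sum we call $\Lambda$ appears there as an upper bound on a factorization norm. We use both ideas, and our unconfounded case is their statistical counterpart. These works involve neither confounding nor estimated propensity scores.

In this paper, we prove lower bounds for all estimators and construct estimators that attain them in the regimes stated in the abstract. With estimated propensity scores, the worst-case standard error can at most be halved. With known propensity scores and weak confounding, the minimax risk follows a sine law. It decreases with the logarithm of the memory until $r\Lambda=\pi/2$, and then stops decreasing. A consequence is that knowing the propensity score can be worth an unbounded factor in this model, even with a binary covariate. For the average treatment effect, by contrast, such knowledge leaves the efficiency bound unchanged (Hahn, 1998), although it matters with high-dimensional covariates (Robins and Ritov, 1997).

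Section 2 states the model. Section 3 constructs the estimators, and Section 4 gives the main theorems. Section 5 evaluates the bounds, and Section 6 discusses what remains open. Proofs are in the Supplementary Materials.

## 2 Model

We observe $n$ independent copies of $(U_t,A_t,Y_t)_{t=1}^T$, where $U_t$ is a pre-treatment covariate, $A_t\in\{0,1\}$ is the treatment, and $Y_t$ is the outcome. The history $H_t=(\bar U_t,\bar A_{t-1},\bar Y_{t-1})$ includes past outcomes. Without effect modifiers, the CUMM model is
$$E\{Y_t(\bar a_t)\mid \bar A_{t-1}=\bar a_{t-1}\}=\delta_t+\sum_{k=1}^t\gamma^{t-k}\beta_ka_k. \tag{1}$$
Here $\gamma\in(0,1]$ is known, and the unknown constants $\delta_t$ absorb the baseline mean. No smoothness in $t$ is imposed on $\beta_t$. Define $R_t=Y_t-\sum_{k\le t}\gamma^{t-k}\beta_kA_k$ and $e_t=R_t-ER_t$.

**Condition 1.** For every $t$:

- (a) $Y_t=Y_t(\bar A_t)$.
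- (b) $A_t$ is independent of $\{Y_t(\bar A_{t-1},0),Y_t(\bar A_{t-1},1)\}$ given $H_t$.
- (c) $E\{Y_t(\bar A_{t-1},1)-Y_t(\bar A_{t-1},0)\mid\bar A_{t-1},U_t\}=\beta_t$.
- (d) $P(A_t=1\mid H_t)=p_t(U_t)$.

**Condition 2.** For every $t$, $p_t$ is bounded away from 0 and 1, $\operatorname{Var}(R_t)\le\sigma^2$, and $|\beta_t|\le\sigma$.

Condition 1 is that of Guo et al. Condition 2 is a quantitative version of their overlap and moment condition, with a bound on the effects added. Write
$$D_t=2A_t-1,\qquad S_t=2p_t(U_t)-1,\qquad V_t=D_t-S_t.$$

For estimated propensity scores, let $\mathcal Q$ be the class of laws that satisfy (1) and Conditions 1–2 and have finitely valued $U_t$. Let $\mathcal Q_{1/2}$ be the subclass with $p_t\equiv1/2$. On $\mathcal Q_{1/2}$, Theorem 1 of Guo et al. gives their estimator the asymptotic variance $4E\{R_t-E(R_t\mid U_t)\}^2$. Its worst case, $4\sigma^2$, is our benchmark for every $\gamma$.

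For known propensity scores, we add a design condition indexed by $r\in[0,1)$.

**Condition 3.** The values $S_t$ are known and satisfy $|S_t|\le r$. Marginally over the covariates, $A_1,\dots,A_T$ are independent Bernoulli$(1/2)$ variables.

Thus $r=0$ describes a trial with fair coin assignment, and $r>0$ allows assignment to depend on the participant's state. The minimax risk is
$$\mathcal R=\inf_{\widehat\beta}\ \sup\ \frac1T\sum_{t=1}^TE(\widehat\beta_t-\beta_t)^2,$$
where the supremum is over laws that satisfy (1) and Conditions 1–3.

Finally, put $M=\min\{T,(1-\gamma)^{-1}\}$, $N=\min(n,T)$ and $m=\min(n,M)$, and define
$$\alpha_j=\binom{2j}{j}4^{-j},\qquad \Lambda_L=\sum_{j=0}^{L-1}\alpha_j^2\gamma^{2j},\qquad\Lambda=\Lambda_N.$$
Since $\alpha_j^2=(\pi j)^{-1}+O(j^{-2})$, splitting the sum at $j=m$ gives $\Lambda=\pi^{-1}\log m+O(1)$, uniformly in $n$, $T$ and $\gamma$. Throughout, $C$ denotes an absolute constant unless stated otherwise.

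## 3 Estimation

The model supplies two kinds of moment conditions.

**Proposition 1.** *Under (1) and Conditions 1–2, $E(D_ke_t)=0$ for $t>k$, and $E(V_ke_t\mid U_k)=0$ for $t\le k$.*

Later residuals are therefore paired with the treatment itself. Current and earlier residuals are paired with the treatment centered at its propensity score. This mismatch is the source of the sine law.

A filter is a series $c(z)=\sum_{j\in\mathbb Z}c_jz^j$ on the unit circle with real, absolutely summable coefficients. It acts on $x_1,\dots,x_T$, extended by zeros, through $(cx)_k=\sum_jc_jx_{k+j}$. We write $c_+$ for the terms with $j\ge1$ and $c_-$ for those with $j\le0$. We also write $\bar c(z)=c(1/z)$ and $\|c\|_2^2=\sum_jc_j^2$. Set $Y_0=0$, and let $\mathbb P_n$ denote the sample mean.

**Estimated propensity scores.** Suppose $M\ge3$, and define
$$F(z)=\frac{-\log\{1-(1-1/M)z\}}{\log M}=\sum_{j\ge1}f_jz^j,\qquad J_k=\sum_{j=1}^{T-k}f_j\gamma^j.$$
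Let $\widehat V_k$ be $D_k$ minus its mean among the subjects with the same $U_k$.

*Step 1.* Compute $\widetilde\beta_k=2\,\mathbb P_n\{\widehat V_k(Y_k-\gamma Y_{k-1})\}/\mathbb P_n\widehat V_k^2$. Let $\widetilde R_t$ be $R_t$ evaluated at $\widetilde\beta$.

*Step 2.* Set
$$\check\beta_k=\widetilde\beta_k+\frac{2}{1+J_k}\,\mathbb P_n\Big[\widehat V_k\{(1-2\bar F)\widetilde R\}_k+(D_k-\mathbb P_nD_k)(F\widetilde R)_k\Big]. \tag{2}$$

**Known propensity scores.** Let $c$ be supported on $|j|\le W<T$, with $J=\sum_{j\ge0}c_j\gamma^j>0$. Put $\widetilde V_k=V_k/(1-S_k^2)$ and
$$\psi_k(x)=D_k(c_+x)_k+\widetilde V_k(c_-x)_k.$$

*Step 1.* Using $n_1\ge2$ subjects, let $\widetilde\beta_k$ be twice the unbiased sample covariance of $\widetilde V_k$ and $Y_k-\gamma Y_{k-1}$. Let $Y_t^\circ$ be their mean outcome at time $t$.

*Step 2.* For the other $n-n_1$ subjects, form $\widehat e_t=Y_t-Y_t^\circ-\frac12\sum_{l\le t}\gamma^{t-l}\widetilde\beta_lD_l$. For $k\le T-W$, let $\widehat\beta_k$ be $\widetilde\beta_k$ plus $2/J$ times their mean of $\psi_k(\widehat e)$. For $k>T-W$, apply Step 1 to all $n$ subjects.

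**Proposition 2.** *Assume (1) and Conditions 1–3 with $r\le1/2$, and suppose that $|c|^2+r^2|c_-|^2\le1$ on the unit circle. Put $\epsilon=r\sup|c_-|$ and $M'=M$. If $c_0=0$, one may instead take $\epsilon=\|c\|_2$. If $r=0$ and $c(1)=0$, one may instead take $M'=W$. Then, for $M'\le n_1<n$,*
$$\frac1T\sum_kE(\widehat\beta_k-\beta_k)^2\le\frac{4\sigma^2}{J^2(n-n_1)}\Big\{1+C\big(r+\epsilon+\sqrt{M'/n_1}\big)\Big\}+\frac{C\sigma^2W}{nT}.$$

**Remark 1.** The gain in this bound requires outcomes on both sides of time $k$. A filter supported on $j\ge0$ has $J=c(\gamma)\le1$ by the maximum principle. A filter supported on $j\le0$ has $J=c_0\le1$.

## 4 Asymptotic Theory

We first consider the setting of Theorem 1 of Guo et al., with a fixed horizon and estimated propensity scores.

**Theorem 1.** *Fix $T$ and $\gamma$.*

*(i) There is a smooth family $\{Q_\beta\}\subset\mathcal Q$, indexed by $\beta$ near $0$, with binary $U_t$ and $Q_0\in\mathcal Q_{1/2}$, such that every sequence of estimators satisfies*
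$$\liminf_{n\to\infty}\ \sup_{\|\beta\|_\infty\le B}\ \frac nT\sum_tE_\beta(\widehat\beta_t-\beta_t)^2\ge\frac{4\sigma^2}{(1+\gamma)^2}$$
*for every sufficiently small $B>0$. At $Q_0$, every estimator that is regular in this family has asymptotic variance at least $4\sigma^2/(1+\gamma)^2$ for each $t$.*

*(ii) If $M\ge3$, the estimator (2) is root-$n$ consistent and asymptotically normal under every law in $\mathcal Q$, and it is regular in the family of part (i). Under every law in $\mathcal Q_{1/2}$, the average of its $T$ asymptotic variances is at most $\sigma^2(1+C/\log M)$.*

The benchmark $4\sigma^2$ can thus be reduced to $\sigma^2$ as the memory grows, and no further. In the hard family, a persistent covariate shifts the outcome. A small unknown dependence of treatment on that covariate then imitates carryover.

The next two theorems concern known propensity scores and allow $T$ to be much larger than $n$.

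**Theorem 2.** *There is an absolute constant $c_*>0$ such that, for all $n\ge2$, $T\ge1$, $\gamma\in(0,1]$ and $r\in[0,1)$,*
$$c_*\frac{\sigma^2}{n}\Big(r^2+\frac1{\Lambda^2}\Big)\le\mathcal R\le\frac{C\sigma^2}{n(1-r)^2}.$$

For any fixed $r\in(0,1)$, the risk is therefore of order $\sigma^2/n$, however long the carryover and the follow-up. For weak confounding we obtain the exact constant. Define
$$\kappa=r^{-1}\sin\{\min(r\Lambda,\pi/2)\},\qquad\text{with }\kappa=\Lambda\text{ when }r=0.$$

**Theorem 3.** *Consider any sequence $(n,T,\gamma,r)$ with $\min(n,T)\to\infty$ and $r\to0$. Then*
$$\mathcal R\ge\{1-o(1)\}\frac{4\sigma^2}{n\kappa^2}.$$
*If in addition $r=0$ along the sequence, or $M=o(n)$, then $\mathcal R\sim4\sigma^2/(n\kappa^2)$. This risk is attained by the estimator of Proposition 2 with suitable $c$ and $n_1$.*

Three cases are worth recording.

1. **Fixed $\gamma<1$.** Gauss's identity $\Lambda_\infty=1/\operatorname{AGM}(1-\gamma,1+\gamma)$ for the arithmetic-geometric mean (Borwein and Borwein, 1987) gives $n\mathcal R\to4\sigma^2\operatorname{AGM}(1-\gamma,1+\gamma)^2$.
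2. **Permanent effects, $\gamma=1$ and $r=0$.** Here $\mathcal R\sim4\pi^2\sigma^2/\{n\log^2\min(n,T)\}$. Comparison with Theorem 1(i) shows that knowing the coin to be fair is worth a factor of order $\log^2T$ when $n$ is large.
3. **Saturation.** If $r\Lambda\ge\pi/2$ and $M=o(n)$, then $\mathcal R\sim4\sigma^2r^2/n$, so longer memory brings no further gain.

**Remark 2.** The sine has a geometric explanation. A least favorable law reproduces the carryover partly through the randomized component $V_k$ and partly through the predictable component $S_k$. Let $\phi(x)$ be the first share at lag $e^{\pi x/r}$. The cost of the construction turns out to be $r^{-1}\int_0^{r\Lambda}(\phi^2+\phi'^2)^{1/2}dx$, with $\phi(r\Lambda)=1$. The integral is the length of a curve in polar coordinates. Its minimum is the distance from a point on the unit circle at angle $r\Lambda$ to the positive axis.

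## 5 Numerical Illustration

Table 1 evaluates the limiting formulas. It compares the gain suggested by independent residuals with the gain that can be guaranteed.

**Table 1.** Variance relative to $4\sigma^2/n$ for a known fair coin and a long horizon.

| $\gamma$ | 0.1 | 0.3 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| Least squares with independent residuals, $1-\gamma^2$ | 0.990 | 0.910 | 0.510 | 0.190 | 0.020 |
| Minimax, $\operatorname{AGM}(1-\gamma,1+\gamma)^2$ | 0.995 | 0.954 | 0.724 | 0.474 | 0.219 |

Guo et al. simulate with $\gamma=0.3$ and $0.7$, and they estimate $\gamma=0.1$ in the mPower study. At these values, the worst-case variance in our setting can be reduced by only about 5%, 28% and 0.5%, respectively.

## 6 Discussion

The worst-case gain from carryover is at most a factor of four in variance when propensity scores are estimated, and at most a squared logarithm when they are known. Larger guarantees require further assumptions, such as weak serial dependence or smooth effect trajectories. Our lower bounds also hold for the intercept in the model with effect modifiers, because one may add modifiers that are independent of everything else and have zero coefficients.

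Several cases remain open. We have not determined the exact constant for fixed $r>0$, or for estimated propensity scores at fixed $\gamma<1$. When $r>0$ and $M$ is not $o(n)$, only the lower half of Theorem 3 is proved. Our variance upper bounds also require marginally independent treatments. Finally, saturation begins only when $\log m$ is about $\pi^2/(2r)$, so it describes a structural limit and will seldom be reached in practice.

# Supplementary Materials

## Appendix A

By scaling, we take $\sigma=1$. An integral without limits is over the unit circle, with measure $d\theta/2\pi$. For a random series $x$, write $\|x\|^2=T^{-1}\sum_{k=1}^TEx_k^2$. Parseval's identity gives, for any filters $c$ and $c'$,
$$\|cx\|^2+\|c'x\|^2\le\sup(|c|^2+|c'|^2)\,\|x\|^2. \tag{S.1}$$

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Give $\beta$ the prior density $\prod_kB^{-1}\cos^2(\pi\beta_k/2B)$ on $[-B,B]^T$. If a smooth experiment has Fisher information $I(\beta)$, then for every estimator and every unit vector $x$,
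$$E\{x^\top(\widehat\beta-\beta)\}^2\ge\big\{E\,x^\top I(\beta)x+\pi^2/B^2\big\}^{-1}, \tag{S.2}$$
where the expectations include the prior.

### Proof of Proposition 1

Write $R_t=R_t^0+A_t\Gamma_t$, where
$$R_t^0=Y_t(\bar A_{t-1},0)-\sum_{k<t}\gamma^{t-k}\beta_kA_k,\qquad\Gamma_t=Y_t(\bar A_{t-1},1)-Y_t(\bar A_{t-1},0)-\beta_t.$$
Conditions 1(b) and 1(d) give $E(A_t\Gamma_t\mid H_t)=p_t(U_t)E(\Gamma_t\mid H_t)$. Condition 1(c) then gives $E(A_t\Gamma_t\mid\bar A_{t-1},U_t)=0$. Together with (1), this yields $E(R_t\mid\bar A_{t-1})=\delta_t$, which proves the first claim.

For $t<k$, the second claim follows from $E(V_k\mid H_k)=0$. For $t=k$, use in addition $E(V_kR_k^0\mid H_k)=0$ and $V_kA_k=(1-S_k)A_k$. ∎

### Proof of Proposition 2

**Step 1: The pilot estimator.** We have $\widetilde V_k=D_k/(1+D_kS_k)$, $E\widetilde V_k=0$, and $E(\widetilde V_kD_l)=1(l=k)$ for $l\le k$. Up to an additive constant, $Y_k-\gamma Y_{k-1}=\beta_kD_k/2+e_k-\gamma e_{k-1}$. By Proposition 1, $\widetilde\beta_k$ is unbiased. It is a U-statistic of order two whose kernel has second moment at most $C/(1-r)^2$. Hence, for any $r<1$,
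$$E(\widetilde\beta_k-\beta_k)^2\le C/\{n_1(1-r)^2\}. \tag{S.3}$$
Applied with all $n$ subjects, this accounts for the term $CW/(nT)$.

**Step 2: Conditional unbiasedness.** Let $b=\beta-\widetilde\beta$, and let a superscript $\circ$ denote a mean over the pilot subjects. For a new subject, $\widehat e=e+\Delta$, where
$$\Delta_t=\sum_{l\le t}\gamma^{t-l}\zeta_l-e_t^\circ,\qquad\zeta_l=\tfrac12(b_lD_l-\beta_lD_l^\circ).$$
Proposition 1 gives $E\psi_k(e)=0$. For $k\le T-W$, the conditional mean of $\psi_k(\Delta)$ given the pilot sample is $Jb_k/2$. Thus $\widehat\beta_k$ is conditionally unbiased, and
$$E(\widehat\beta_k-\beta_k)^2\le\frac{4E\{\psi_k(e)+\psi_k(\Delta)\}^2}{J^2(n-n_1)}. \tag{S.4}$$

**Step 3: The main term.** Put $x=ce$ and $y=c_-e$. By (S.1), $\|x\|^2+r^2\|y\|^2\le1$. Since $\widetilde V_k-D_k=-S_k/(1+D_kS_k)$, we obtain
$$\|\psi(e)\|\le\|Dx-Sy\|+2r,\qquad\|Dx-Sy\|^2\le1+\frac2T\Big|\sum_kE(D_kS_kx_ky_k)\Big|.$$
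The last sum is at most $Tr\|x\|\|y\|\le T\min(1,r\sup|c_-|)$ in absolute value.

If $c_0=0$, then $y_k$ is $H_k$-measurable, and we split $D_k=S_k+V_k$. The first part contributes at most $Tr^2\|x\|\|y\|\le Tr$. For the second, the variables $Z_k=V_kS_ky_k$ are martingale differences with $\|Z\|\le1$. By Cauchy–Schwarz and their orthogonality,
$$\Big|\sum_kE(Z_kx_k)\Big|=\Big|\sum_tE\Big(e_t\sum_kc_{t-k}Z_k\Big)\Big|\le T\|c\|_2.$$
In either case, $\|\psi(e)\|\le C$ and $\|\psi(e)\|^2\le1+C(r+\epsilon)$.

**Step 4: The plug-in term.** Independence of the treatments makes the $\zeta_l$ orthogonal, and (S.3) gives $E\zeta_l^2\le C/n_1$. Also $\|e^\circ\|^2\le1/n_1$. Hence $\|\Delta\|^2\le CM/n_1$. Since $|\psi_k(\Delta)|\le|(c\Delta)_k|+2r|(c_-\Delta)_k|$, (S.1) gives $\|\psi(\Delta)\|^2\le CM/n_1$.

Now suppose $r=0$ and $c(1)=0$. For $k\le T-W$,
$$D_k\psi_k(\Delta)=\sum_{l\ge1}\tau_{l-k}\zeta_l-(ce^\circ)_k,\qquad\tau_i=\sum_{j\ge i}c_j\gamma^{j-i}.$$
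The sequence $\tau$ has transform $c(z)/(1-\gamma/z)$. This includes $\gamma=1$, because $c(1)=0$. Bernstein's inequality gives $|c(e^{i\theta})|\le\min(1,W|\theta|)$, and $|1-\gamma/z|\ge|1-z|/2$ on the circle. Therefore $\sum_i\tau_i^2\le CW$, and
$$T^{-1}\sum_{k\le T-W}E\psi_k(\Delta)^2\le CW/n_1.$$
Summing (S.4) and applying Minkowski's inequality completes the proof. ∎

### Proof of Theorem 1

**Step 1: The hard family.** Let $U_0,\dots,U_T$ be a stationary Markov chain on $\{-1,1\}$ with mean zero and $E(U_t\mid U_{t-1})=\gamma U_{t-1}$. Let $\varepsilon_t$ be independent standard normal variables, independent of the chain. Put
$$\sigma_1^2=\frac{\gamma}{1+\gamma},\qquad\sigma_2^2=\frac1{1+\gamma},\qquad\theta_k=\frac{\gamma\beta_k}{2\sigma_1}.$$
Given the chain and the errors, draw the $D_k$ independently with means $\theta_kU_k$. With $d_k=2a_k-1$, define
$$Y_t(\bar a_t)=\tfrac12\sum_{k\le t}\gamma^{t-k}\beta_kd_k+\sigma_1\{U_{t-1}-\mu_{t-1}(\bar d_{t-1})\}+\sigma_2\varepsilon_t,$$
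where
$$\mu_{t-1}(\bar d_{t-1})=E_\beta(U_{t-1}\mid\bar D_{t-1}=\bar d_{t-1})=\frac{E\{U_{t-1}\prod_{k<t}(1+\theta_kd_kU_k)\}}{E\prod_{k<t}(1+\theta_kd_kU_k)}.$$
Model (1) and Condition 1 hold by construction, and $\operatorname{Var}(R_t)\le\sigma_1^2+\sigma_2^2=1$. Thus $Q_\beta\in\mathcal Q$ for small $\beta$, and $Q_0\in\mathcal Q_{1/2}$. We also reveal $U_0$, which can only help the estimator.

**Step 2: The information.** At $\beta=0$ and for $k<t$, we have $\partial\mu_{t-1}/\partial\theta_k=\gamma^{t-1-k}d_k$. Hence the derivative in $\beta_k$ of the conditional mean of $Y_t$ vanishes for every $t>k$. The score for $\beta_k$ is
$$D_k\Big(\frac{\gamma U_k}{2\sigma_1}+\frac{\varepsilon_k}{2\sigma_2}\Big).$$
These scores are orthogonal, and each has variance $(1+\gamma)^2/4$. The information is continuous in $\beta$. Apply (S.2) to each coordinate, let $n\to\infty$, and then shrink the support of the prior. This gives the risk bound in part (i). The claim for regular estimators follows from the convolution theorem (van der Vaart, 1998, Chapter 8).

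**Step 3: Expansion of (2).** The estimator is a smooth function of finitely many sample means of square-integrable variables. By Proposition 1, it returns $\beta$ when those means are replaced by expectations. The delta method gives asymptotic normality throughout $\mathcal Q$. The same argument for triangular arrays gives regularity in the family above.

Fix a law in $\mathcal Q_{1/2}$, and let $\Pi_k=E(\cdot\mid U_k)$. Since $\widehat V_k$ sums to zero within each level of $U_k$,
$$\mathbb P_n(\widehat V_kZ)=\mathbb P_n\{D_k(Z-\Pi_kZ)\}+O_p(n^{-1})$$
for every square-integrable $Z$. Moreover, $\mathbb P_n(\widehat V_kA_l)$ for $l\le k$ and $\mathbb P_n\{(D_k-\mathbb P_nD_k)A_l\}$ for all $l$ converge in probability to $\frac12 1(l=k)$. The pilot error therefore cancels in (2), and
$$\check\beta_k-\beta_k=\frac2{1+J_k}\mathbb P_n(D_k\Xi_k)+o_p(n^{-1/2}),\qquad\Xi_k=(1-\Pi_k)\{(1-2\bar F)e\}_k+(Fe)_k.$$

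**Step 4: The variance.** Rearranging gives
$$\Xi_k=(1-\Pi_k)\{(1-\bar F)e\}_k+\Pi_k(\bar Fe)_k+\{(F-\bar F)e\}_k.$$
The first two terms are orthogonal. Put $\lambda=\log M$. On the circle, $-\lambda^{-1}\log2\le\operatorname{Re}F\le1$ and $|\operatorname{Im}F|\le\pi/(2\lambda)$. Hence $|1-F|^2+|F|^2\le1+C/\lambda$, and (S.1) gives $\|\Xi\|^2\le1+C/\lambda$.

Since $f_j\ge0$ and $\sum_jf_j=1$, we also have $E\Xi_k^2\le16$ and $0\le J_k\le1$. From $1-\{\gamma(1-1/M)\}^j\le2j/M$, we get
$$\lambda J_k\ge\log\min(T-k+1,M)-2.$$
Thus the average of $1-J_k$ over $k$ is at most $3/\lambda$. Finally, $4/(1+J_k)^2\le1+3(1-J_k)$. The average of $4E\Xi_k^2/(1+J_k)^2$ is therefore at most $1+C/\lambda$. ∎

### A lemma for known propensity scores

Fix an integer $K\ge2$. Put $L=\min(T,Kn)$, $q^2=1-r^2$ and $g_j=\gamma^j1(j\ge0)$. Call a pair of filters $(u,w)$ *admissible for $\gamma$* if, for $|j|<L$,
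$$u_j=g_j\quad(j\le0),\qquad q^2u_j+r^2w_j=g_j\quad(j\ge1).$$
Define
$$\mathcal C=\int(q^2|u|^2+r^2|w|^2)^{1/2},\qquad\mathcal E=\sum_{|j|<L}\{q^2(u_j-g_j)^2+r^2(w_j-g_j)^2\}.$$

**Lemma S.1.** *If $(u,w)$ is admissible for $\gamma$, $0<B\le1$, and $B^2\mathcal E<4$, then*
$$\mathcal R\ge\frac{(1-1/K)^2}{n\,\mathcal C^2/(4-B^2\mathcal E)+\pi^2/B^2}.$$

**Proof. Step 1: The family.** Draw independent pairs $(S_k,D_k)$, with $S_k=\pm r$ equally likely and $E(D_k\mid S_k)=S_k$. Set $U_k=S_k$. Divide time into consecutive blocks of length $L$, the last possibly shorter.

Put $h=(q^2|u|^2+r^2|w|^2)^{1/2}$, $\sigma_0^2=1-B^2\mathcal E/4$, and $f=\sigma_0^2h/\mathcal C$. Let $\xi$ be centered Gaussian noise, independent of the design and independent across blocks. Within each block, let it be stationary with spectral density $f$. Then $\operatorname{Var}\xi_t=\sigma_0^2$. The block covariance matrices are positive definite, because $u_0=1$ forces $f$ to be nonzero on a set of positive measure.

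For $\beta\in[-B,B]^T$ and $d_k=2a_k-1$, define
$$Y_t(\bar a_t)=\xi_t+\frac12\sum_{k\text{ in the block of }t}\beta_k\{(d_k-S_k)u_{t-k}+S_kw_{t-k}\}+\frac12\sum_{k\text{ in earlier blocks}}\gamma^{t-k}\beta_kd_k.$$
Later treatments do not appear, since $u_j=0$ for $-L<j<0$. The state $S_k$ is exogenous, so it may influence outcomes before it is recorded.

Given $\bar A_{t-1}=\bar a_{t-1}$, the mean of $S_k$ is $r^2d_k$ for $k<t$ and zero for $k\ge t$. Admissibility therefore gives (1). The current treatment has effect exactly $\beta_t$, and $D_t$ is drawn from $S_t$ by independent randomization. Thus Conditions 1 and 3 hold. The variables $V_k$ and $S_k$ are orthogonal, with variances $q^2$ and $r^2$. Hence $\operatorname{Var}(R_t)\le\sigma_0^2+B^2\mathcal E/4=1$.

**Step 2: Information within blocks.** Let $\Sigma$ be the covariance matrix of a block. For a real vector $x$ on that block, Parseval and Cauchy–Schwarz give
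$$\Big(\sum_tx_tu_{t-k}\Big)^2\le(x^\top\Sigma x)\int|u|^2/f.$$
So the vector $(u_{t-k})_t$ has squared $\Sigma^{-1}$-norm at most $\int|u|^2/f$. The same holds for $w$ when $r>0$.

Given the design, all $nT$ outcomes are jointly Gaussian with mean $(X_1+X_2)\beta$. The two matrices correspond to the two sums defining $Y_t$. Let $I_1$ be the information matrix computed from $X_1$ alone. Then
$$E\operatorname{tr}I_1\le\frac{nT}4\int\frac{h^2}f=\frac{nT\,\mathcal C^2}{4\sigma_0^2}.$$

**Step 3: Carryover between blocks.** The vector $X_2\beta$ depends only on each subject's accumulated carryover at the block boundaries. Its rank is at most $n(\lceil T/L\rceil-1)\le T/K$. Thus $\ker X_2$ has dimension $T'\ge(1-1/K)T$.

Conditionally on the design, apply (S.2) to an orthonormal basis of this kernel. For each basis vector $x$, the information is $x^\top I_1x$. By the harmonic–arithmetic mean inequality, the conditional Bayes risk for total squared error is at least
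$$T'^2/(\operatorname{tr}I_1+T\pi^2/B^2).$$
Jensen's inequality and Step 2 finish the proof. ∎

We use three admissible pairs.

**Pair A.** Take $u=w=(\sum_{j<L}\alpha_j\gamma^jz^j)^2$. This pair is admissible because $\sum_j\alpha_jz^j=(1-z)^{-1/2}$. It has $\mathcal C=\Lambda_L$ and $\mathcal E=0$. Since $N\le L\le KN$ and $\alpha_j^2\le1/j$, we have $\Lambda_L-\Lambda\le K\gamma^{2N}$. Also $\Lambda\ge\gamma^{2N}\sum_{j<N}\alpha_j^2$. Therefore
$$\Lambda_L/\Lambda\le1+CK/\log(eN). \tag{S.5}$$

The other two pairs require $r>0$. We construct them for the smaller factor $\eta=\gamma e^{-K^3/L}$ and then transfer them to $\gamma$.

For the transfer, choose a compactly supported Lipschitz function $\chi_0$ equal to $(1-e^{-K^3x})1(x\ge0)$ on $[-1,1]$. Its Fourier transform is integrable. By periodization, the filter with coefficients $\chi_0(j/L)$ has $L^1$ norm at most a constant $C_K$ depending only on $K$. The numbers $\gamma^{|j|}$ are the Fourier coefficients of a probability measure. Hence $\chi_j=\gamma^{|j|}\chi_0(j/L)$ defines a filter with $\int|\chi|\le C_K$, and
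$$\chi_j=(\gamma^j-\eta^j)1(j\ge0)\qquad\text{for }|j|<L.$$
Adding $\chi$ to both members of a pair admissible for $\eta$ gives a pair admissible for $\gamma$. This leaves $\mathcal E$ unchanged and increases $\mathcal C$ by at most $C_K$.

Write $G(z)=(1-\eta z)^{-1}$, and let $\mathsf P=2\operatorname{Re}G-1=\sum_j\eta^{|j|}z^j$ be the Poisson kernel. Note that
$$\|G\|_2^2\le(1-\eta)^{-1}\le1+L/K^3. \tag{S.6}$$

**Pair B.** Take $u=1$ and $w=r^{-2}\eta z\,\mathsf P$. For $j\ge1$, $r^2w_j=\eta^j$, so the pair is admissible for $\eta$. After the transfer,
$$\mathcal C\le r^{-1}+1+C_K,\qquad\mathcal E\le Cr^{-2}(1+L/K^3). \tag{S.7}$$

**Pair C.** Suppose that $r\to0$ and $r\Lambda\to\vartheta\in(0,\pi/2)$, with $K$ fixed. Since $1-\eta$ is within constant factors of $1/m$, we have $(r/\pi)\log\{1/(1-\eta)\}\to\vartheta$. On the closed unit disc, write
$$\zeta=(r/\pi)\log G=x+iy.$$
Then $|y|\le r/2$ and $-o(1)\le x\le\vartheta+o(1)$.

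Put $\phi(\zeta)=\cos\vartheta/\cos\zeta$ and $\Phi(z)=\phi(\zeta(z))$. Eventually $\Phi$ is analytic on the closed disc, and $\phi$ and its first two derivatives are bounded on the range of $\zeta$. Constants for this pair may depend on $\vartheta$ but not on $K$. Define
$$u=G\Phi+1-\cos\vartheta,\qquad\omega=2\operatorname{Re}\{G(1-\Phi)\}-(1-\cos\vartheta),\qquad w=u+r^{-2}\omega.$$
The filter $u$ is analytic with $u_0=1$. For $j\ge1$, $q^2u_j+r^2w_j=u_j+\omega_j=\eta^j$. So the pair is admissible for $\eta$. Since $|G|\ge1/2$, both $|u|$ and $|\omega|$ are at most $C|G|$. By (S.6), the bound on $\mathcal E$ in (S.7) holds here as well.

We claim that
$$\limsup r\,\mathcal C\le\sin\vartheta. \tag{S.8}$$
Using $2\operatorname{Re}G=1+\mathsf P$, write
$$\omega=2\operatorname{Im}G\,\operatorname{Im}\Phi+\omega',\qquad\omega'=\operatorname{Re}(\cos\vartheta-\Phi)+\mathsf P\operatorname{Re}(1-\Phi).$$
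The first term of $\omega'$ has $L^1$ norm at most $C\|\zeta\|_2\le Cr$. On the arc $|\theta|\le(1-\eta)/r$, we have $\zeta\to\vartheta$ and hence $\Phi\to1$ uniformly. The mass of $\mathsf P$ outside that arc is $O(r)$. Therefore $\int|\omega'|\to0$.

Taylor expansion in $y$ gives $|\Phi|\le\phi(x)+Cr$ and $2|\operatorname{Im}\Phi|\le r\{|\phi'(x)|+Cr\}$. Since $(\phi^2+\phi'^2)^{1/2}(x)=\cos\vartheta/\cos^2x$, it follows that
$$(q^2|u|^2+r^2|w|^2)^{1/2}\le|G|\Big(\frac{\cos\vartheta}{\cos^2x}+Cr\Big)+1+\frac{|\omega'|}r.$$

On $(1-\eta)/r\le|\theta|\le r$, we have $|G(e^{i\theta})|=\{1+o(1)\}/|\theta|$ uniformly. The remaining arcs contribute $O\{r\log(1/r)\}$ to $r\int|G|$, because $|G|\le C\min\{(1-\eta)^{-1},|\theta|^{-1}\}$. The substitution $x=(r/\pi)\log(1/|\theta|)$ now gives $r\int|G|\to\vartheta$ and
$$r\int|G|\frac{\cos\vartheta}{\cos^2x}\ \longrightarrow\ \int_0^\vartheta\frac{\cos\vartheta}{\cos^2x}\,dx=\sin\vartheta.$$
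The transfer adds only $rC_K\to0$. This proves (S.8).

### Proof of Theorem 2

The upper bound is (S.3) with $n_1=n$. For the lower bound, apply Lemma S.1 with $K=2$. Pair A with $B=1$, together with (S.5), bounds $\mathcal R$ below by a constant multiple of $1/(n\Lambda^2)$.

If $r>0$, Pair B has $\mathcal C\le C/r$ and $\mathcal E\le Cn/r^2$. Take $B$ to be a sufficiently small absolute multiple of $r/\sqrt n$, so that $B^2\mathcal E\le2$. The lemma then bounds $\mathcal R$ below by a constant multiple of $r^2/n$. Averaging the two bounds proves the theorem. ∎

### Proof of Theorem 3

It suffices to show that every subsequence has a further subsequence along which the claims hold. We may therefore assume that $r\Lambda\to\vartheta\in[0,\infty]$, and that $m$ is either bounded or tends to infinity.

**Step 1: The lower bound.** If $\vartheta=0$, then $\kappa\sim\Lambda$. Pair A with $B=1$ and (S.5) give $\liminf n\Lambda^2\mathcal R\ge4(1-1/K)^2$. Let $K\to\infty$.

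If $\vartheta>0$, put $s=\sin\{\min(\vartheta,\pi/2)\}$, so that $r\kappa\to s$. Use Pair C when $\vartheta<\pi/2$, and Pair B otherwise. In both cases $\limsup r\mathcal C\le s$. Take $B^2=Kr^2/n$. Since $L\le Kn$, (S.7) gives $B^2\mathcal E\le C(K/n+1/K)$, where $C$ depends at most on $\vartheta$. For large fixed $K$, Lemma S.1 yields
$$\liminf\frac{n\mathcal R}{r^2}\ge\frac{(1-1/K)^2}{s^2/(4-C/K)+\pi^2/K}.$$
Letting $K\to\infty$ gives $4/s^2$, as required.

**Step 2: The upper bound for bounded $m$.** Here $M$ is bounded, and we may assume $\gamma\to\gamma_*\in[0,1)$. Put $G_*=(1-\gamma_*z)^{-1}$. Parseval's identity for $G_*^{1/2}$ gives $\kappa\to\int|G_*|$.

Let $c^W$ be the Fejér mean of $G_*/|G_*|$ of fixed degree $W$, so that $|c^W|\le1$. Take
$$c=c^W/(1+r^2\sup|c^W_-|^2)^{1/2},\qquad n_1=\lceil\sqrt{nM}\rceil.$$
Then $r\sup|c_-|\to0$ and $J\to\int c^W\overline{G_*}$. Proposition 2 gives
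$$\limsup n\mathcal R\le4\Big/\Big(\int c^W\overline{G_*}\Big)^2.$$
The integral tends to $\int|G_*|$ as $W\to\infty$.

**Step 3: The filter for $m\to\infty$.** Put
$$\lambda=\min\Big\{\log m,\ \log\frac N{\log^5N},\ \frac{\pi^2}{2r}\Big\},\qquad\eta_1=1-e^{-\lambda}.$$
Then $\lambda\to\infty$ and $\lambda/\pi\sim\min\{\Lambda,\pi/(2r)\}$. Fix $\eta_0\in(0,1)$, so that eventually $\eta_0<\eta_1$. Define
$$\ell(z)=\log\frac{1-\eta_0z}{1-\eta_1z},\qquad\Psi=\frac1r\sin\frac{r\ell}\pi,\qquad c=\Psi-\bar\Psi,$$
with $\Psi=\ell/\pi$ when $r=0$. Then $c_0=0$, $c(1)=0$ and $c_-=-\bar\Psi$.

On $|z|<1/\eta_1$, the arguments of $1-\eta_0z$ and $1-\eta_1z$ have the same sign and modulus less than $\pi/2$. Hence $|\operatorname{Im}\ell|\le\pi/2$ there. Write $r\ell/\pi=x+iy$, so that $|y|\le r/2$. On the unit circle,
$$|c|^2+r^2|c_-|^2=\frac4{r^2}\cos^2x\,\sinh^2y+\sin^2x+\sinh^2y\le1+r^2.$$
The bound also holds when $r=0$.

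The inequality $|\sin(x+iy)|\le|x+iy|\cosh y$ gives
$$\|c\|_2^2\le C\|\ell\|_2^2\le C\sum_{j\ge1}\frac{(1-\eta_0^j)^2}{j^2}=:\epsilon_0^2,$$
and $\epsilon_0\to0$ as $\eta_0\to1$.

Since $1-\gamma\le1/m\le1-\eta_1$, we have $1-\eta_1\le1-\eta_1\gamma\le2(1-\eta_1)$. Thus $\ell(\gamma)=\lambda+O(1)$, and $J=\Psi(\gamma)\sim\kappa$.

**Step 4: Truncation.** On $|z|<1/\eta_1$ we have $|\operatorname{Im}\Psi|\le1$, so $|\Psi_j|\le2\eta_1^j$ for $j\ge1$. With $W=\lceil N/\log^3N\rceil$,
$$\sum_{j>W}|\Psi_j|\le2Ne^{-\log^2N}\to0.$$
Truncate $c$ to $|j|\le W$ and multiply it by a suitable factor $1-o(1)$. The resulting filter satisfies the constraint of Proposition 2. It retains $c_0=0$, $c(1)=0$, $\|c\|_2\le\epsilon_0$ and $J\sim\kappa$.

Take $M'=W$ if $r=0$ along the sequence, and $M'=M$ otherwise. Under either hypothesis of the theorem, $M'=o(n)$. Choose $n_1=\lceil\sqrt{nM'}\rceil$, so that $n_1/n\to0$ and $M'/n_1\to0$. Also $\kappa^2W/T\le\Lambda^2W/N\to0$. Proposition 2 gives
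$$\limsup n\kappa^2\mathcal R\le4(1+C\epsilon_0).$$
Letting $\eta_0\to1$ completes the proof. ∎
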